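\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Valid instruments and efficient score equations for seemingly unrelated conditional moment restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional moment restrictions are used by multiplying each moment function by a function of its own conditioning variables and adding the products. We ask for which conditioning variables every such sum with finite variance has mean zero. We give a necessary and sufficient condition, for any number of restrictions and any joint law: the graph linking the values that can be observed together must carry no route to infinity. The same condition is necessary and sufficient for the efficient score equations to have at most one solution, whatever the moment functions. Under a joint density, it also decides whether the GMM information always equals the semiparametric information. For continuous variables the condition is nestedness, and for discrete variables it is the absence of an infinite path. In a linear regression with a missing count regressor, we show that the score equations can have a line of solutions and that backfitting then selects an inefficient one.
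\end{abstract}

\section{The model}

Let $Z$ be a random vector with law $P_0$ and let $X^{(1)},\dots,X^{(J)}$ be subvectors of $Z$. Following Hristache and Patilea (2011), HP hereafter, we consider a parameter $\theta_0\in\mathbb{R}^d$ defined by
\begin{equation}\label{model}
E[g_j(Z,\theta)\mid X^{(j)}]=0,\qquad j=1,\dots,J,
\end{equation}
where the $g_j$ are known vector functions. To estimate $\theta_0$ one chooses \emph{instruments} $a_j$ and sets to zero the sample mean of
\begin{equation}\label{iv}
\phi=\sum_{j=1}^J a_j(X^{(j)})\,g_j(Z,\theta).
\end{equation}
When $\theta$ is omitted it equals $\theta_0$. Put $G_j=\partial_{\theta'}E[g_j(Z,\theta)\mid X^{(j)}]$ at $\theta_0$. Optimal instruments are sought through the \emph{efficient score equations}
\begin{equation}\label{score}
E[g_j\,\phi'\mid X^{(j)}]=-G_j,\quad j=1,\dots,J,\qquad E|\phi|^2<\infty .
\end{equation}
For $J=2$ this is the system in section 3 of HP. It includes the integral equation of Robins, Rotnitzky and Zhao (1994). By a solution we mean a sum $\phi$ of the form (\ref{iv}), not the individual instruments.

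If every term of (\ref{iv}) is square integrable, then $E\phi=0$, and (\ref{score}) has at most one solution of this kind. That requirement, however, can exclude the optimal instruments themselves.

\begin{example}
Let $X^{(1)}$ be Cauchy and $\zeta,\varepsilon$ standard normal, all independent. Put $X^{(2)}=X^{(1)}+\zeta$, $Y=\theta_0\zeta+\varepsilon$ and $g_1=g_2=Y-\theta\zeta$. The Gaussian score $\zeta\varepsilon$ solves (\ref{score}) and leads to least squares. Its instruments are necessarily $c-X^{(1)}$ and $X^{(2)}-c$ for a constant $c$, so neither term is integrable.
\end{example}

It is thus natural to require only that the sum have finite variance. This can go wrong.

\begin{example}
Let $X_1,X_2,Y$ be independent and uniform on $(0,1)$, and let $F(x,y)=(x-y)/(x+y)^3$, the textbook counterexample to Fubini's theorem. Since $\int_0^1F(x,y)\,dy=(1+x)^{-2}$, the bounded functions
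\begin{align*}
g_1&=X_1^2\{Y-\theta+(1+X_1)^{-2}-F(X_1,X_2)\},\\
g_2&=X_2^2\{(1+X_2)^{-2}-F(X_2,X_1)\}
\end{align*}
satisfy (\ref{model}) with $X^{(j)}=X_j$ and $\theta_0=1/2$. The instruments $a_j=X_j^{-2}$ give the bounded estimating function $Y-\theta+(1+X_1)^{-2}+(1+X_2)^{-2}$. The resulting estimator converges to $\theta_0+1$.
\end{example}

We ask for which conditioning variables such a failure is impossible, and for which of them (\ref{score}) identifies the efficient score.

Some particular cases are classical. For $J=1$ it suffices to condition on $X^{(1)}$, and the efficient score is that of Chamberlain (1987). For sequential restrictions the efficient score is given by Chamberlain (1992) and Ai and Chen (2012). If the restrictions form a martingale difference sequence, (\ref{iv}) is a martingale transform, which has mean zero as soon as its negative part is integrable; see Jacod and Shiryaev (1998).

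Without nesting, the results we know of restrict the moment functions. Sums $a(x)+b(y)$ are handled by truncation; see Beiglb\"ock and Schachermayer (2011). Nutz and Wiesel (2024, Remark 2.6) observe that the verification of optimality without integrability uses a particularity of that form. Nutz, Wiesel and Zhao (2022) study limits of semistatic trading strategies, which keep the form (\ref{iv}) but may lose integrability. HP prove that the information in (\ref{model}) is the limit of GMM informations under their Assumption T, a uniform noncollinearity condition on the $g_j$. They use it to show that the tangent space is the intersection of the tangent spaces of the separate restrictions, and they note that they know no general result to this effect. The same intersection rule is used for other models, recently by Phung and Shpitser (2026).

In this paper the moment functions are arbitrary and we classify the conditioning variables. One property of their law, which we call confinement, is equivalent to the validity of all instruments and to uniqueness in (\ref{score}). Under a joint density it is also equivalent to the validity of HP's theorem without Assumption T. To our knowledge these characterizations are new. Two ideas are borrowed from graph theory. Lemma \ref{induction} is a measurable counterpart of the induction of Schmidt (1983) over graphs without infinite paths. The counterexamples use the flow generated by a random path; see Lyons and Peres (2016, chapter 2).

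Section \ref{main} states the characterizations and proves sufficiency. Section \ref{escape} proves necessity. Section \ref{applis} treats sequential, discrete and continuous conditioning variables, and then missing data. The Appendix holds the proofs of the lemmas and the assumptions.

\section{The main results}\label{main}

Let $\underline X$ collect the components of the $X^{(j)}$. A \emph{design} is the law of $\underline X$ together with the choice of the subvectors $X^{(j)}$. A \emph{model on the design} is any model (\ref{model}) whose conditioning vectors have this joint law and which satisfies the regularity Assumption SP of the Appendix. In particular $g_j\in L^2=L^2(P_0)$, and there is a score $S$ for $\theta$ with $E[g_jS'\mid X^{(j)}]=-G_j$.

Let $\cK$ be the space of scalar sums (\ref{iv}) with Borel instruments. Let $\cH$ be the closure in $L^2$ of the sums with bounded instruments, and put
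\[
\cT'=\{s\in L^2: Es=0,\ E[s g_j\mid X^{(j)}]=0\text{ for all }j\}=\{s\in\cH^\perp:Es=0\}.
\]
The nuisance tangent space $\cT$ is a closed subspace of $\cT'$ that contains all bounded elements of $\cT'$; see the Appendix. With $\Pi$ denoting componentwise projection, set
\[
\overline S=S-\Pi(S|\cT),\quad I=E[\overline S\,\overline S{}'],\qquad
\widetilde S=\Pi(S|\cH),\quad I^{\rm GMM}=E[\widetilde S\widetilde S'].
\]
Thus $\overline S$ is the efficient score and $I$ the semiparametric information. The GMM information of finitely many sums with bounded instruments is the variance of the projection of $S$ on their span. Hence $I^{\rm GMM}$ is the limit of these informations as the span becomes dense in $\cH$.

For $J=2$, the backfitting iterates of HP converge to $\widetilde S$. Indeed, backfitting on two closed subspaces converges to the projection on the closure of their sum (Bickel, Klaassen, Ritov and Wellner, 1993, Theorem A.4.2). Note also that (\ref{score}) says exactly that the components of $\phi$ lie in $\cK\cap L^2$ and those of $S-\phi$ in $\cH^\perp$.

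We now attach a graph to the design. A \emph{vertex} is a pair $(j,x)$, where $x$ is a possible value of $X^{(j)}$, and $\V$ is the set of vertices. An observation determines the $J$ vertices $\xi_j=(j,X^{(j)})$. Let $\iota_1,\iota_2$ be independent, uniform on $\{1,\dots,J\}$ and independent of $\underline X$. Let
\[
\Lambda(dv,dw)=\lambda(dv)\,Q(v,dw)
\]
be the law of $(\xi_{\iota_1},\xi_{\iota_2})$. It is symmetric, with marginal $\lambda$. We write $Q(v,\cdot\mid A)$ for $Q(v,\cdot)$ conditioned on $A$. All sets and maps below are Borel.

\begin{definition}
A \emph{route} is a sequence of random vertices $V_0,V_1,\dots$ such that the law of each step $(V_n,V_{n+1})$ is absolutely continuous with respect to $\Lambda$. It is an \emph{escape route} if $h(V_n)\to\infty$ almost surely for some \emph{height} function $h:\V\to\{0,1,2,\dots\}$. A design is \emph{confined} if it has no escape route.
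\end{definition}

Confinement depends only on the null sets of the design. It passes to any design that is absolutely continuous with respect to a confined one.

\subsection{Two general lemmas}

Both lemmas are proved in the Appendix.

\begin{lemma}\label{strict}
If there is an escape route, there are a route and a height function with $0=h(V_0)<h(V_1)<\cdots$ almost surely.
\end{lemma}

For $B\subset\V$, call $C\subset B$ a \emph{part} of $B$ if $\Lambda(C\times(B\setminus C))=0$. Parts play the role of unions of connected components. They form a $\sigma$-field on $B$, and a part of a part of $B$ is a part of $B$. Put $\Omega(C)=\{\xi_j\in C\text{ for some }j\}$. Disjoint parts of $B$ give almost surely disjoint events $\Omega(C)$.

A class of subsets of $\V$, whose members we call \emph{good}, is \emph{local} if the following three rules hold. Null sets are good. Parts of good sets are good. A set that is a countable disjoint union of good parts is good.

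\begin{lemma}\label{induction}
Consider a confined design and a local class. Let $F_1,F_2,\ldots\subset B_0\subset\V$ and $R=B_0\setminus\bigcup_mF_m$. Suppose that, for all $B\subset B_0$ and all $m$,
\begin{equation}\label{add}
B\setminus F_m\text{ is good}\quad\Longrightarrow\quad B\text{ is good}.
\end{equation}
Then $B_0$ is good in each of the following cases.
\begin{enumerate}
\item[(i)] $R$ is empty.
\item[(ii)] All subsets of $R$ are good, and there is a map $\tau$ from $B_0$ to a Polish space such that: $\tau(v)=\tau(w)$ for $\Lambda$-almost all $(v,w)\in B_0^2$; $\tau$ is injective on each $F_m$; and $\lambda\{v\in R:t(\tau(v))=v\}=0$ for every map $t$.
\end{enumerate}
\end{lemma}

\subsection{Valid instruments}

The first theorem makes no assumption on the design.

\begin{theorem}\label{valid}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The design is confined.
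\item[(b)] In every model on the design, every $\phi\in\cK$ with $E\phi^-<\infty$ has $E\phi=0$.
\item[(c)] In every model on the design, $\cK\cap L^2\subset\cH$.
\item[(d)] In every model on the design, equations (\ref{score}) have at most one solution.
\end{enumerate}
When they hold, the only possible solution of (\ref{score}) is $\widetilde S$.
\end{theorem}

\begin{proof}
Assume (a) and fix $\phi=\sum_ja_jg_j\in\cK$. Put
\[
\phi_B=\sum_j\one\{\xi_j\in B\}\,a_jg_j,\qquad F_m=\{(j,x):|a_j(x)|\le m\}.
\]
If $C$ is a part of $B$, then on $\Omega(C)$ every $\xi_j$ that lies in $B$ almost surely lies in $C$. Hence
\begin{equation}\label{loc}
\phi_C=\phi_B\one_{\Omega(C)}\quad\text{almost surely}.
\end{equation}

To prove (b), call $B$ good if $E\phi_C=0$ for every part $C$ of $B$ with $E\phi_C^-<\infty$. The first two rules for a local class are clear. Let $B$ be a disjoint union of good parts $C_i$, and let $C$ be a part of $B$ with $E\phi_C^-<\infty$. By (\ref{loc}), $\phi_C=\sum_i\phi_{C\cap C_i}$, and the terms have disjoint supports. Each term has an integrable negative part, and so has mean zero. Countable additivity gives $E\phi_C=0$, and the class is local.

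If $C$ is a part of $B$, then $C\setminus F_m$ is a part of $B\setminus F_m$. The difference $\phi_C-\phi_{C\setminus F_m}$ has bounded instruments, so it is integrable with mean zero. This gives (\ref{add}). By Lemma \ref{induction}(i), $\V$ is good, which proves (b).

To prove (c), call $B$ good if $\phi_C\in\cH$ for every part $C$ of $B$ with $\phi_C\in L^2$. The same argument applies, because the series $\sum_i\phi_{C\cap C_i}$ now converges in $L^2$ and $\phi_C-\phi_{C\setminus F_m}\in\cH$.

Under (c), a solution $\phi$ of (\ref{score}) has its components in $\cH$ and $S-\phi\perp\cH$. Thus $\phi=\widetilde S$, and (d) holds. Finally, if (a) fails, then (b) and (d) fail by Theorem \ref{counter}(i) below.
\end{proof}

Theorem \ref{valid} also identifies the joint laws under which iterated expectations can be taken in either order.

\begin{corollary}
Let $J=2$. The design is confined if and only if
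\[
E\{E[F\mid X^{(1)}]\}=E\{E[F\mid X^{(2)}]\}
\]
for every random variable $F$ such that, for $j=1,2$, $E[|F|\mid X^{(j)}]<\infty$ almost surely and $E[F\mid X^{(j)}]$ is integrable.
\end{corollary}

\begin{proof}
The proof of (b) used only that the $g_j$ are integrable and conditionally centered. Apply it to $g_j=(F-E[F\mid X^{(j)}])/(1+E[|F|\mid X^{(j)}])$ and $\phi=E[F\mid X^{(2)}]-E[F\mid X^{(1)}]$. For the converse take $F=\Delta_1=\psi-\Delta_2$ from the proof of Theorem \ref{counter}. Its two iterated expectations are $0$ and $1$.
\end{proof}

\subsection{Efficiency bound}

Assumption D in the Appendix asks that $\underline X$ have a density with respect to a product of $\sigma$-finite measures $\mu_i$, one for each component. It allows discrete, continuous and censored components, and any support.

\begin{theorem}\label{bound}
Under Assumption D, statements (a)--(d) are equivalent to each of the following.
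\begin{enumerate}
\item[(e)] In every model on the design, the bounded elements of $\cT'$ are dense in $\cT'$.
\item[(f)] In every model on the design, $I=I^{\rm GMM}$.
\end{enumerate}
When they hold, $\cH=\cK\cap L^2$, and (\ref{score}) has exactly one solution, the efficient score.
\end{theorem}

\begin{proof}
Under (e) we have $\cT=\cT'$, so $\overline S=\widetilde S$ and (f) holds. By Theorem \ref{counter}(ii), (f) implies (a). It remains to show that (a) implies (e) and $\cH\subset\cK$. We use Lemmas \ref{steer} and \ref{one} of the Appendix.

Call a component \emph{diffuse} at a point if its value is not an atom of the corresponding $\mu_i$. By Assumption D and Fubini's theorem,
\begin{equation}\label{fub}
\begin{array}{c}\text{almost surely, no diffuse component of $\underline X$ equals}\\ \text{a given function of the other components.}\end{array}
\end{equation}
Let $N_j$ be the set of components of $X^{(j)}$, and $D(v)$ the set of diffuse components of the vertex $v$.

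\emph{Step 1: the sets $D(\xi_1),\dots,D(\xi_J)$ are almost surely totally ordered by inclusion.} Suppose not. Then the symmetric set $\mathcal E$ of pairs $(v,w)$ with $D(v),D(w)$ incomparable has $\Lambda(\mathcal E)>0$. Let $\mathcal E_v$ be its section and $A=\{v:Q(v,\mathcal E_v)>0\}$. Almost every pair in $\mathcal E$ has both ends in $A$. Draw $V_0$ from $\lambda(\cdot\mid A)$.

Given $V_{n-1}$, draw $W$ from $Q(V_{n-1},\cdot\mid\mathcal E_{V_{n-1}})$. This vertex has a diffuse component that is not a component of $V_{n-1}$. By (\ref{fub}), $P(W=t(V_{n-1}))=0$ for every map $t$. Lemma \ref{steer} gives a set $O_n$ with $\lambda(O_n)\le2^{-n}$ and $P(W\in O_n\mid V_{n-1})>0$ almost surely. Let $V_n$ be $W$ conditioned, given $V_{n-1}$, to lie in $O_n$. By the Borel--Cantelli lemma, $h(v)=\max\{n:v\in O_n\}$ is finite almost everywhere; set $h=0$ where it is infinite or undefined. Then $h(V_n)\ge n$, which contradicts (a).

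\emph{Step 2: common variables.} Let $\V_l=\{v:|D(v)|\ge l\}$. For $v\in\V_l$, let $\tau_l(v)$ record the first of the sets $D(v)\cap N_1,\dots,D(v)\cap N_J$ that has exactly $l$ elements, together with the values of these components. If there is no such set, $\tau_l(v)$ is a dummy symbol.

Let $T_l$ record in the same way the set with $l$ elements among $D(\xi_1),\dots,D(\xi_J)$. Since $D(\xi_j)\cap N_i=D(\xi_j)\cap D(\xi_i)$, Step 1 gives
\begin{equation}\label{common}
\tau_l(\xi_j)=T_l\quad\text{almost surely on }\{\xi_j\in\V_l\}.
\end{equation}

\emph{Step 3: a local class.} Define $\cK(B)$ and $\cH(B)$ like $\cK$ and $\cH$, using only instruments that vanish outside $B$. Call $B$ good if $\cH(B)\subset\cK(B)$ and the bounded elements of $\cH(B)^\perp$ are dense in $\cH(B)^\perp$. Null sets are good.

Let $C$ be a part of $B$. By (\ref{loc}), multiplication by $\one_{\Omega(C)}$ maps $\cK(B)$ onto $\cK(C)$ and $\cH(B)$ onto $\cH(C)$. It therefore maps $\cH(C)^\perp$ into $\cH(B)^\perp\subset\cH(C)^\perp$. Suppose $B$ is good. Then $\cH(C)\subset\cK(C)$. For $s\in\cH(C)^\perp$, approximate $s\one_{\Omega(C)}$ by bounded elements of $\cH(B)^\perp$, and $s\one_{\Omega(C)^c}$ by truncation. Thus $C$ is good.

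Now let $B$ be a disjoint union of good parts $C_i$. If $\phi\in\cH(B)$, then $\phi\one_{\Omega(C_i)}\in\cK(C_i)$, and joining the instruments gives $\phi\in\cK(B)$. If $s\in\cH(B)^\perp$, approximate it by bounded elements of $\cH(C_i)^\perp$ and multiply these by $\one_{\Omega(C_i)}$. This approximates $s\one_{\Omega(C_i)}$ by bounded elements of $\cH(B)^\perp$. Finite sums over $i$, with truncation outside $\Omega(B)$, approximate $s$. The class is local.

\emph{Step 4: all subsets of $\V_l$ are good.} We use downward induction on $l$. For large $l$ the set $\V_l$ is empty. Let $B_0\subset\V_l$ and $R=B_0\cap\V_{l+1}$. Split $B_0\setminus R$ into countably many sets $F_m$ by fixing the index $j$, the set $D(v)$ and the values of the other components. Then $\tau_l$ is injective on each $F_m$. A vertex of $R$ has a diffuse component that $\tau_l$ does not record. By (\ref{fub}), (\ref{common}) and the induction hypothesis, we are in case (ii) of Lemma \ref{induction}. Only (\ref{add}) needs checking.

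Let $B\subset B_0$ with $B\setminus F_m$ good, and put $\cF=\sigma(T_l)$. By (\ref{common}), $\cK(B)$ is stable under multiplication by $\cF$-measurable variables, and $\cH(B\setminus F_m)$ under multiplication by bounded ones. Let $j$ be the index of $F_m$, and let $e_1,\dots,e_p$ be the components of $g_j\one\{\xi_j\in B\cap F_m\}$. On $\{\xi_j\in F_m\}$ every instrument is a function of $T_l$. So $\cH(B)$ is the closure of
\[
\cH(B\setminus F_m)+L^\infty(\cF)e_1+\dots+L^\infty(\cF)e_p .
\]
Apply Lemma \ref{one} to $e_1,\dots,e_p$ in turn. Each application preserves the density of bounded elements in the orthogonal complement. It also preserves inclusion in $\cK(B)$, because the residual $\tilde e$ in that lemma belongs to $\cK(B)$. Hence $B$ is good.

For $l=0$ we find that $\V$ is good. Constants belong to $\cH^\perp$, so centering the bounded approximations gives (e).
\end{proof}

\begin{remark}
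Assumption D cannot be removed from Theorem \ref{bound}. Let $X^{(1)}$ be uniform on $\mathbb{R}/\mathbb{Z}$ and $X^{(2)}=X^{(1)}+\gamma\epsilon$, with $\gamma$ irrational and $\epsilon$ an independent fair Bernoulli variable. Each vertex has two neighbors other than itself. A route with distinct vertices therefore follows a half-orbit of the rotation. By Poincar\'e recurrence its heights cannot increase strictly, so the design is confined.

Take an unbounded $u\ge1$ in $L^2(\mathbb{R}/\mathbb{Z})$ and independent signs $\eta,Y$. Let $g_1=g_2=\eta(2\epsilon-1)/u(X^{(1)})$, and append $Y-\theta$ to $g_1$. Then $\eta u(X^{(1)})\in\cT'$. For $s\in\cT'$, the function $r(x,e)=E[s\eta\mid X^{(1)}=x,\epsilon=e]/u(x)$ satisfies $r(x,1)=r(x,0)=r(x-\gamma,1)$, so it is constant. If $s$ is bounded, the constant is zero and $s\perp\eta u(X^{(1)})$. Thus (e) fails. We do not characterize (e) and (f) for such singular designs.
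\end{remark}

\section{Estimation when there is an escape route}\label{escape}

A particular model on a design with an escape route may behave well, as it does under HP's Assumption T. The next result shows that every such design also carries models that behave badly. It does not use Assumption D.

\begin{theorem}\label{counter}
Suppose the design has an escape route. The following models on it exist, each with a scalar parameter and bounded moment functions.
\begin{enumerate}
\item[(i)] A model in which a bounded estimating function (\ref{iv}) yields an estimator converging to $\theta_0+1$, and in which (\ref{score}) has a line of solutions. These solutions have mean zero and satisfy $E|a_jg_j|^p<\infty$ for all $j$ and all $1\le p<2$.
\item[(ii)] For every $\kappa>0$, a model with $I^{\rm GMM}\le\kappa^{-2}$ and $I\ge1/v_0$, where $v_0<\infty$ does not depend on $\kappa$. A ratio of two sample means is a regular estimator with asymptotic variance $v_0$.
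\end{enumerate}
\end{theorem}

By (i), square integrability of the terms, which guarantees uniqueness in (\ref{score}), cannot be replaced by a moment of any lower order.

\begin{proof}
\emph{The flow.} Take the route of Lemma \ref{strict}. Let $\nu$ be the sum over $n$ of the laws of $(V_n,V_{n+1})$, and let $f=d\nu/d\Lambda$. We may take $f(v,w)=0$ unless $h(v)<h(w)$. The route leaves each height at most once, so $\nu\{h(v)=i\}\le1$.

Choose an increasing sequence $u_i\ge2^{i^2}$ with $\nu\{h(v)=i,\ f>u_i^2/2\}\le2^{-i-2}$ for all $i\ge0$. With probability at least $1/2$ the route takes no step in any of these sets. After conditioning on this event we may assume that $f(v,w)\le u_{h(v)}^2$.

\emph{The moment functions.} Let $Z=(\underline X,\iota_1,\iota_2,\delta,\eta,Y)$ and write
\[
k=h(\xi_{\iota_1}),\qquad l=h(\xi_{\iota_2}),\qquad c=(2^{-k}-2^{-l})/u_k^2 .
\]
Given $(\underline X,\iota_1,\iota_2)$, the variable $\delta$ is Bernoulli with mean $cf(\xi_{\iota_1},\xi_{\iota_2})\in[0,1]$. The variables $\eta$ and $Y$ are fair signs, independent of each other and of the rest. Put $\omega=\delta/c$ if $k<l$, and $\omega=0$ otherwise. With $M_i=2^{i+1}u_i^2$ we have $0\le\omega\le M_k$, and
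\begin{equation}\label{flow}
E[\omega\,q(\xi_{\iota_1},\xi_{\iota_2})]=\int q\,d\nu
\end{equation}
for $q$ nonnegative or $\nu$-integrable. Define
\[
\Delta_j=\omega\,\one\{h(\xi_j)\ge1\}\,(\one\{\iota_2=j\}-\one\{\iota_1=j\}),\qquad
g_j=\frac{1}{M_{h(\xi_j)}}\begin{pmatrix}\Delta_j\\ \eta\Delta_j/u_k\end{pmatrix}.
\]
If $\Delta_j\ne0$ then $h(\xi_j)\ge k$, so $g_j$ is bounded. For any function $b$ on $\V$ that vanishes on $\{h=0\}$,
\begin{equation}\label{tele}
\sum_jb(\xi_j)\Delta_j=\omega\{b(\xi_{\iota_2})-b(\xi_{\iota_1})\}.
\end{equation}
Take $b$ bounded and supported on the vertices with index $j$ and height in $[1,m]$. By (\ref{flow}) and (\ref{tele}),
\[
E[b(\xi_j)\Delta_j]=E\sum_n\{b(V_{n+1})-b(V_n)\}=0.
\]
Hence $E[\Delta_j\mid X^{(j)}]=0$. Since $\eta$ is an independent sign, $E[g_j\mid X^{(j)}]=0$.

The choices $b=\one\{h\ge1\}$ and $b=1-2^{-h}$ in (\ref{tele}) give two elements of $\cK$:
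\[
\psi=\sum_j\Delta_j=\omega\one\{k=0\},\qquad
s=\sum_j(1-2^{-h(\xi_j)})\frac{\eta\Delta_j}{u_k}=\eta\,\delta\,u_k\quad\text{a.s.}
\]
The variable $\psi$ is bounded, and (\ref{flow}) gives
\[
E\psi=1,\qquad Es=0,\qquad Es^2=\int(2^{-h(v)}-2^{-h(w)})\,d\nu=1 .
\]
Moreover $E[sg_j\mid X^{(j)}]=0$. Indeed, $s\Delta_j$ is odd in $\eta$, and $s\eta\Delta_j/u_k=\Delta_j$.

In each of the two models we append one component $\rho$ to $g_1$, and take $\theta\in(-2,2)$ and $\theta_0=0$. Changing only the mean of $Y$ to $\theta$, for $\theta$ near zero, gives a submodel with score $S=Y$. Thus Assumption SP holds.

\emph{Proof of (i).} Let $\rho=Y-\theta$. The estimating function $Y-\theta+\psi$ is bounded and has the form (\ref{iv}). Its root converges to $1$. Here $s\perp\cH$, so $Y+ts$ solves (\ref{score}) for every real $t$. For $1\le p<2$, the $p$th absolute moment of each term of $s$ is at most
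\[
E[\omega^pu_k^{-p}]\le\sum_iM_i^{p-1}u_i^{-p}\le\sum_i2^{i+1}u_i^{p-2}<\infty .
\]

\emph{Proof of (ii).} Let $\rho=\psi\,(Y+\kappa\eta-\theta)$. Then
\[
E[s\rho\mid X^{(1)}]=\kappa u_0E[\psi\mid X^{(1)}]=\kappa u_0E[Y\rho\mid X^{(1)}].
\]
Therefore $s-\kappa u_0Y\perp\cH$. It follows that $\widetilde S=\Pi(s|\cH)/(\kappa u_0)$ and $I^{\rm GMM}\le\kappa^{-2}$.

Let $P$ be any law of $Z$ that satisfies the restrictions at some $\theta$. Put $R_m=\omega\one\{k\le m<l\}$. For $b=\one\{1\le h\le m\}$, the sum (\ref{tele}) equals $\psi-R_m$, and the corresponding instruments are bounded. The first two components of the restrictions give
\[
E_PR_m=E_P\psi,\qquad E_P[\eta\psi]/u_0=E_P[\eta R_m/u_k].
\]
Splitting according to whether $k\le i$, we obtain
\[
|E_P[\eta\psi]|/u_0\le M_i\,P(l>m)+E_P\psi/u_i .
\]
Let $m\to\infty$ and then $i\to\infty$. This shows that $E_P[\eta\psi]=0$, so the bounded moment condition $E_P[\psi(Y-\theta)]=0$ holds throughout the model. The ratio of the sample means of $\psi Y$ and $\psi$ is therefore regular, with asymptotic variance $v_0=E\psi^2$. Also $\psi Y\perp\cT$, so $E[\overline S\psi Y]=E[S\psi Y]=1$. The Cauchy--Schwarz inequality gives $I\ge1/v_0$.
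\end{proof}

\section{Applications}\label{applis}

\subsection{Sequential, discrete and continuous conditioning variables}

For the usual designs, confinement is easy to decide.

\begin{corollary}\label{criteria}
\begin{enumerate}
\item[(i)] If $\sigma(X^{(1)})\subset\dots\subset\sigma(X^{(J)})$, the design is confined.
\item[(ii)] Let $\underline X$ be discrete, and join two vertices when they occur together with positive probability. The design is confined if and only if this graph has no infinite path of distinct vertices.
\item[(iii)] Suppose each component of $\underline X$ is finitely valued or continuous, with a joint density for the product of counting and Lebesgue measures. The design is confined if and only if the sets of continuous components of $X^{(1)},\dots,X^{(J)}$ are totally ordered by inclusion.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{strict}, a design that is not confined has a route with distinct vertices.

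(i) Let $j$ be the smallest index that such a route visits infinitely often. From some time on, each vertex determines a value of $X^{(j)}$, and no step changes this value. A vertex of index $j$ is then repeated, a contradiction.

(ii) Almost every realization of such a route is an infinite path. Conversely, an infinite path is a deterministic escape route.

(iii) Necessity is Step 1 in the proof of Theorem \ref{bound}. For sufficiency, order the indices by inclusion of the continuous components and argue as in (i). The continuous components of $X^{(j)}$ are eventually constant, which leaves finitely many vertices of index $j$.
\end{proof}

With continuous conditioning variables, the sequential case is thus the only one in which (b)--(f) hold. Finitely valued variables can be added to the conditioning vectors in any pattern without affecting these properties. Count variables cannot: two independent Poisson variables already have an escape route.

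\subsection{Regression-like models with missing data}

Consider the model $E[\rho(Y,X,U,\theta)\mid X,U]=0$. The regressor $X$ is observed only when $\delta=1$, the vector $W=(Y,U,U^0)$ is always observed, and $P(\delta=1\mid X,W)=\pi(W)>0$ is known. As in section 4.2 of HP, take
\[
g_1=\delta\rho/\pi,\quad X^{(1)}=(X,U),\qquad g_2=\delta/\pi-1,\quad X^{(2)}=W .
\]
Extending Robins, Rotnitzky and Zhao (1994), HP obtain uniqueness in (\ref{score}) from a contraction property when $\inf\pi>0$.

Suppose that either $X$ or $(Y,U^0)$ takes finitely many values. A route with distinct vertices alternates between the two indices and keeps $U$ fixed, which is impossible. The design is therefore confined, and Theorem \ref{valid} gives uniqueness with no uniform lower bound on $\pi$. The next example shows that countably many values are too many.

\begin{example}
There are no variables $U,U^0$. Let $P(X=x)=\frac78\,8^{-x}$ for $x=0,1,\dots$, and let $Y-X$ be Bernoulli with mean $\theta_0=1/3$, independent of $X$. Take $\rho=Y-X-\theta$ and $\pi(Y)=4^{-Y-1}$, so that $g_1,g_2\in L^2$ and $S=9\rho/2$. \emph{Then (\ref{score}) has a line of solutions, and the backfitting limit $\widetilde S$ is a solution but is not efficient.}

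To see this, write $\phi\in\cK$ as
\[
\phi=a(X)g_1+b(Y)g_2=a\rho+(a\rho+b)(\delta/\pi-1),
\]
and put $a(x)=-3(-2)^xA_x$ and $b(y)=-(-2)^yB_y$. Then $a\rho=(-2)^YA_X$, and
\[
\tfrac87E\phi^2=\sum_{x\ge0}\big\{2^{1-x}A_x^2+c_x(A_x-B_x)^2+4c_{x+1}(A_x-B_{x+1})^2\big\},
\]
where $c_x=\frac23\,2^{-x}(4^{x+1}-1)\ge2^{x+1}$. The norm controls each $A_x$ and each $B_y$, so $\cK\cap L^2$ is closed and contains $\cH$.

Since $\sum1/c_x<\infty$, the Cauchy--Schwarz inequality shows that $\lim_xA_x$ is a continuous linear functional on $\cK\cap L^2$. It vanishes for bounded instruments, hence on $\cH$. It equals $1$ at $\phi=(-2)^Y$, which has $A\equiv B\equiv1$. So there is a nonzero $r\in\cK\cap L^2$ orthogonal to $\cH$, and every $\widetilde S+tr$ solves (\ref{score}). This is the familiar gap between the Dirichlet and Neumann forms of an infinite network; see Keller, Lenz and Wojciechowski (2021).

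Let $A_x,B_y$ now be the coefficients of $r$. Orthogonality to the instruments supported on a single value gives $B_0=A_0$, $B_{x+1}=(4A_x+A_{x+1})/5$ and
\[
\tfrac45c_{x+1}(A_{x+1}-A_x)=\sum_{i\le x}2^{1-i}A_i .
\]
Thus $A_0\neq0$, and we normalize $A_0=1$. Since $c_{x+1}\ge5$, induction gives $A_x\le A_{x+1}\le2A_x$. Therefore
\[
E[Sr]=Ea(X)=-\tfrac{21}8\sum_x(-1/4)^xA_x\ne0,
\]
because the series alternates and its terms decrease strictly in absolute value.

Each $\phi\in\cK\cap L^2$ is a function of the observed data. A full-data nuisance score $s(X,Y)$ satisfies $E[s\rho\mid X]=0$, so $E[\phi s]=E[a\rho s]=0$. Hence $\phi$ is also orthogonal to the observed-data nuisance scores, which are the conditional expectations of such $s$. The information in the observed data is therefore at least
\[
E\widetilde S^2+(E[Sr])^2/Er^2>E\widetilde S^2 .
\]
\end{example}

\section{Appendix}

\subsection{Additional proofs}

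\begin{proof}[Proof of Lemma \ref{strict}]
By Egorov's theorem we may condition the route on an event of positive probability so that $h(V_n)\ge m_n$, for constants $m_n\to\infty$. Let $A_n$ be the subset of $\{h\ge m_n\}$ on which the $\lambda$-density of $V_n$ is positive. Then $V_n\in A_n$ almost surely, and each vertex lies in finitely many $A_n$.

The set $N=\{v\in A_n:Q(v,A_{n+1})=0\}$ has $\Lambda(N\times A_{n+1})=0$. Hence $P(V_n\in N)=0$ and $\lambda(N)=0$. Define $h'(v)=\max\{n:v\in A_n\}$ on $A=\bigcup_nA_n$, and $h'=0$ elsewhere. Choose $i$ with $\lambda(A\cap\{h'=i\})>0$. Start a Markov chain from $\lambda$ conditioned on this set, and move from $v$ according to $Q(v,\cdot\mid A_{h'(v)+1})$. This chain is a route, and $(h'-i)^+$ is the required height function.
\end{proof}

The next lemma says that vertices which are not determined by a starting point can be steered into a set of small measure.

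\begin{lemma}\label{steer}
Let $\Gamma$ be a random vertex and $\Xi$ a random finite set of vertices. Suppose $P(t(\Gamma)\in\Xi)=0$ for every map $t$. Then for every $\varepsilon>0$ there is $O\subset\V$ with $\lambda(O)\le\varepsilon$ and $P(\Xi\subset O\mid\Gamma)>0$ almost surely.
\end{lemma}

\begin{proof}
Realize conditionally independent copies of $\Xi$ given $\Gamma$ as $\Xi_i=\Phi(\Gamma,U_i)$, where the $U_i$ are independent uniform variables, independent of $\Gamma$. For fixed $U_i$, the elements of $\Xi_i$ are functions of $\Gamma$. By the hypothesis and Fubini's theorem, the $\Xi_i$ are almost surely pairwise disjoint.

Fix $\alpha\in(0,1)$. Partition $\V$ into dyadic cubes of side $2^{-n}$, keep each cube independently with probability $\alpha$, and let $O^n$ be the union of the cubes kept. Condition on the $\Xi_i$. For fixed $r$ and large $n$, the events $\{\Xi_i\subset O^n\}$, $i\le r$, are independent with probabilities $\alpha^{|\Xi_i|}$. Moreover $\sum_i\alpha^{|\Xi_i|}=\infty$ almost surely, since the terms are positive and i.i.d.\ given $\Gamma$. Therefore $P(\Xi_i\subset O^n\text{ for some }i)\to1$.

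As $E\lambda(O^n)=\alpha$, for large $n$ some realization $O_\alpha$ of $O^n$ satisfies
\[
\lambda(O_\alpha)+P(\Xi_i\not\subset O_\alpha\text{ for all }i)\le2\alpha .
\]
Then $P(\Xi\subset O_\alpha\mid\Gamma)>0$ with probability at least $1-2\alpha$. Take the union of the sets $O_\alpha$ along an infinite sequence of values of $\alpha$ with sum at most $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{induction}]
The rules for a local class imply that goodness is unaffected by null sets, and that a countable union of good parts of $B$ is a good part of $B$. Remove from $B$ a good part of maximal measure, and call the remainder $B^*$. Every good part of $B^*$ is null, and $B$ is good if $B^*$ is null.

Suppose that $B_0$ is not good. Put $B_1=B_0^*$ and $B_{m+1}=(B_m\setminus F_m)^*$. A vertex outside $R$ lies in finitely many $B_m$. We construct an escape route.

\emph{Every nonnull part $C$ of $B_m$, $m\ge1$, meets $B_{m+1}\setminus R$ in positive measure.} Otherwise $C\cap B_{m+1}$ is contained in $R$ up to a null set. It is then a good part of $B_{m+1}$, and so it is null. Thus $C\setminus F_m$ is, up to a null set, a part of the good set $(B_m\setminus F_m)\setminus B_{m+1}$. By (\ref{add}), $C$ is good, a contradiction. In particular, every $B_{m+1}\setminus R$ is nonnull.

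Fix $m$, and put $L_0=B_{m+1}\setminus R$ and $L_{i+1}=L_i\cup\{v\in B_m:Q(v,L_i)>0\}$. The set $B_m\setminus\bigcup_iL_i$ is a part of $B_m$ that misses $L_0$, so it is null. From $v\in L_{i+1}\setminus L_i$, move according to $Q(v,\cdot\mid L_i)$, and stop on reaching $L_0$. From almost every vertex of $B_m$ this produces a finite random path in $B_m$ that ends in $B_{m+1}\setminus R$. Call it stage $m$.

Start from $\lambda(\cdot\mid B_2\setminus R)$ and run stages $2,3,\dots$ in succession. The resulting sequence is infinite, because no vertex lies in all the sets $B_m\setminus R$. Almost surely no step falls in a given $\Lambda$-null set, so the sequence is a route. In case (i) it escapes for $h(v)=\max\{m:v\in B_m\}$, which contradicts confinement.

In case (ii) we modify the stages one after the other. Let $\Gamma$ be the starting vertex of stage $m$, and let $\Xi$ be the set of vertices of this stage that lie in $R$. The map $\tau$ is constant along the stage, and $\Gamma$ lies in some $F_i$. Let $\sigma_i$ be a Borel inverse of $\tau$ on $F_i$. If $\Gamma\in F_i$ and $t(\Gamma)\in\Xi$, the stage visits the null set $\{v\in R:t(\sigma_i(\tau(v)))=v\}$. Hence $P(t(\Gamma)\in\Xi)=0$ for every $t$.

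Lemma \ref{steer} provides $O_m$ with $\lambda(O_m)\le2^{-m}$ such that we can condition stage $m$, given $\Gamma$, on $\{\Xi\subset O_m\}$. This change of law is absolutely continuous, so the modified sequence is still a route. The function
\[
h(v)=\max\{m:v\in O_m\cup(B_m\setminus R)\}
\]
is finite almost everywhere; set $h=0$ where it is infinite or undefined. All vertices of stage $m$ almost surely have height at least $m$. This again contradicts confinement.
\end{proof}

The first assertion of the last lemma is the orthogonalization step used for sequential moment restrictions.

\begin{lemma}\label{one}
Let $\cF$ be a $\sigma$-field and $H$ a closed subspace of $L^2$ that is stable under multiplication by $L^\infty(\cF)$. Let $e\in L^2$ and $\tilde e=e-\Pi(e|H)$, and let $H_+$ be the closure of $H+L^\infty(\cF)e$. Then
\[
H_+=H\oplus\{c\tilde e\in L^2: c\text{ is $\cF$-measurable}\}.
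\]
If the bounded elements of $H^\perp$ are dense in $H^\perp$, the same holds for $H_+^\perp$.
\end{lemma}

\begin{proof}
The space $H^\perp$ is also stable under $L^\infty(\cF)$. So $H+L^\infty(\cF)e$ is the orthogonal sum of $H$ and $L^\infty(\cF)\tilde e$. Put $\sigma^2=E[\tilde e^2\mid\cF]$. The map $c\mapsto c\tilde e$ is an isometry on $L^2(\cF,\sigma^2dP_0)$, which gives the formula. Consequently $H_+^\perp=\{s\in H^\perp:Ls=0\}$, where $Ls=E[s\tilde e\mid\cF]$.

Take bounded $t_n\in H^\perp$ tending to $\tilde e$. Then $Lt_n\to\sigma^2$ in $L^1$. Up to a null set, we can therefore partition $\{\sigma>0\}$ into countably many sets $A\in\cF$ such that $\sigma\le M$ and $|Lt|\ge1/M$ on $A$. Here the constant $M$ and the bounded function $t\in H^\perp$ depend on $A$.

Let $s\in H_+^\perp$, and take bounded $s_n\in H^\perp$ tending to $s$. The functions $s_n\one\{\sigma=0\}$ lie in $H_+^\perp$ and tend to $s\one\{\sigma=0\}$. It remains to approximate each $s\one_A$. The function
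\[
r_n=\one_A\one\{|Ls_n|\le1\}\Big(s_n-\frac{Ls_n}{Lt}\,t\Big)
\]
is bounded, lies in $H^\perp$ and has $Lr_n=0$. By the conditional Cauchy--Schwarz inequality, $\|\one_ALs_n\|_2=\|\one_AL(s_n-s)\|_2\le M\|s_n-s\|_2\to0$. Hence $r_n\to s\one_A$ in $L^2$.
\end{proof}

\subsection{Assumptions}

\noindent\textbf{Assumption SP.} The functions $g_j(Z,\theta_0)$ are square integrable and the derivatives $G_j$ exist. There is a family $P_\theta$ with $P_{\theta_0}=P_0$ such that $P_\theta$ satisfies (\ref{model}) at $\theta$. This family is differentiable in quadratic mean at $\theta_0$, with a score $S$ satisfying $E[g_jS'\mid X^{(j)}]=-G_j$.

\medskip
The space $\cT$ is the closed linear span of the scores of the paths $P_t$ through $P_0$ that are differentiable in quadratic mean, satisfy (\ref{model}) at $\theta_0$, and have $\sup_tE_{P_t}|g_j|^2<\infty$. See van der Vaart (1998, section 25.4) for the resulting efficient score and information.

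A bounded $s\in\cT'$ is the score of the path $(1+ts)P_0$, so it lies in $\cT$. To see that $\cT\subset\cT'$, let a path have densities $p_t$ and score $s$, and let $\phi$ have bounded instruments. Then $\phi\sqrt{p_t}$ is bounded in the $L^2$ space of the dominating measure and tends weakly to $\phi\sqrt{p_0}$. Hence
\[
0=\int\phi\,(\sqrt{p_t}+\sqrt{p_0})\,\frac{\sqrt{p_t}-\sqrt{p_0}}{t}\longrightarrow E[\phi s].
\]

\noindent\textbf{Assumption D.} The law of $\underline X$ is absolutely continuous with respect to a product of $\sigma$-finite measures $\mu_i$ on $\mathbb{R}$, one for each component.

\section*{References}

\begin{description}\small
\item Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170.
\item Beiglb\"ock, M. and Schachermayer, W. (2011). Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} 363.
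\item Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.
\item Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. \emph{J. Bus. Econom. Statist.} 10.
\item Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.
\item Jacod, J. and Shiryaev, A. (1998). Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.} 2.
\item Keller, M., Lenz, D. and Wojciechowski, R. (2021). \emph{Graphs and Discrete Dirichlet Spaces}. Springer.
\item Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
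\item Nutz, M. and Wiesel, J. (2024). On the martingale Schr\"odinger bridge between two distributions. arXiv:2401.05209.
\item Nutz, M., Wiesel, J. and Zhao, L. (2022). Limits of semistatic trading strategies. arXiv:2204.12251.
\item Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.
\item Robins, J., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
\item Schmidt, R. (1983). Ein Ordnungsbegriff f\"ur Graphen ohne unendliche Wege mit einer Anwendung auf $n$-fach zusammenh\"angende Graphen. \emph{Arch. Math.} 40.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
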